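\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Binary and ternary ReLU networks without a scaling factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation theorems for ReLU networks with weights in $\{\pm1\}$ or $\{0,\pm1\}$ multiply the output by a small scaling factor. We determine what happens without it. In a ternary network the factor can be removed so that, at every point, the added error is essentially the one forced by Diophantine approximation. Unscaled binary networks with $S$ weights approximate $\beta$-H\"older functions on $[0,1]^d$ at the optimal rate $S^{-\beta/d}$ in every $L^q$, $q<\infty$. In regression, unscaled networks of either kind can attain the minimax rate $n^{-2\beta/(2\beta+d)}$, with no logarithmic factor, if and only if the design has no atom at a rational point.
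\end{abstract}

\section{Introduction}

A layer with weights in $\{\pm1\}$ or $\{0,\pm1\}$ can be evaluated by additions and subtractions, which is a main reason for the interest in binary and ternary networks. In practice such weights come with real scaling factors \cite{RORF}, and the same is true in theory. Beknazaryan \cite{B} proved that ternary and binary ReLU networks of depth $L$ approximate H\"older functions once their outputs are multiplied by $2^{-(L+1)}$ and $4^{-(L+1)}$, respectively. Building on \cite{SH}, he also obtained the prediction error $O(n^{-2\beta/(2\beta+d)}\log^2n)$ for scaled sparse ternary networks, and he noted that the factor can be moved into the weights or into the activation function. Other results on one-bit networks also contain a fraction somewhere. G\"unt\"urk and Li \cite{GL} use the weights $\pm1/2$, or the weights $\pm1$ with the activation $t^2/2$. In \cite{PPH} the weights are $\pm1$, but the biases are fractional.

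We ask whether the scaling factor can be left out altogether, so that the network only adds, subtracts and takes positive parts, starting from $1,x_1,\dots,x_d$. In the uniform norm it cannot. Such a network is piecewise linear with integer coefficients, so it takes an integer value at the origin and cannot approximate the constant $1/2$. The uniform closure of these functions is known from the theory of lattice-ordered groups \cite{AMS}, and the depth needed to represent them exactly was studied in \cite{HHL}. For polynomials with integer coefficients there is a classical approximation theory \cite{F}. We know of no approximation rates or risk bounds for unscaled binary or ternary ReLU networks.

We show that the evident arithmetic obstruction is the only one. At a point $\x$, an unscaled network with $S$ weights outputs an integer combination of $1,x_1,\dots,x_d$ with coefficients at most $2^S$. For a $\beta$-H\"older function we construct one ternary network with $S$ weights which, at every $\x$, is within $O(S^{-\beta/d})$ of being as accurate as the best combination with coefficients at most $2^{cS}$. We also show that any scaled ternary network can be replaced, up to $\varepsilon$ in $L^q$, by an unscaled binary network with $O(S+\log(1/\varepsilon))$ weights. This gives optimal approximation rates and a characterization of the designs under which unscaled networks are consistent.

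The bounds also improve on the scaled ones. For accuracy $M^{-\beta/d}$ in $L^q$ our binary networks have $O(M)$ weights, against the bound $O(M^2\log M)$ that follows from \cite{B}, and our risk bounds have no logarithmic factor. Risk bounds without logarithms are known for ReLU networks with real weights \cite{OB,N} and for quantized networks with a specially designed activation function \cite{LSYZ}.

The idea of the proofs is that the input itself supplies the missing fraction. A continuous version of Euclid's algorithm turns $1,x_1,\dots,x_d$ into a number $v$ that is small for most $\x$, and the desired output is then rounded to a multiple of $v$. Several tools are borrowed. Fibonacci multiples replace halving as in the addition machines of Floyd and Knuth \cite{FK}, and the divisions are scheduled as in the half-gcd algorithm \cite{S}. We also use bit extraction \cite{BMM}, medians of shifted copies \cite{LuSYZ}, the reduction of maxima from \cite{WS,KMPS}, and the simulation of zero weights by pairs of signs from \cite{B}.

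\textit{Notation.} We write $\log$ for $\log_2$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, $\|\cdot\|_q$ for the norm of $L^q([0,1]^d)$, and $\med$ for the median. For $\x\in\Q^d$, $\den(\x)$ is the least common denominator of its coordinates. Cubes have sides parallel to the axes. The positive constants $c$ and $C$ may change from line to line.

\section{Function approximation with unscaled networks}

As in \cite{B}, a network of depth $L$ is a function
$$g(\x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0(1,\x))\cdots\big),\qquad \x\in[0,1]^d,$$
where $\sigma(t)=\max\{t,0\}$ is applied to each coordinate, $W_i\in\R^{p_{i+1}\times p_i}$, $p_0=d+1$ and $p_{L+1}=1$. Arithmetic is exact. The \textit{size} of the network is $\sum_{i=0}^Lp_ip_{i+1}$, so zero weights are counted too. Let $\T(L,S)$ and $\B(L,S)$ be the classes of networks of depth at most $L$ and size at most $S$ with weights in $\{0,\pm1\}$ and in $\{\pm1\}$, respectively. We write $\T(S)$ and $\B(S)$ when the depth is unrestricted. Clearly $\B(L,S)\subset\T(L,S)$.

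For $H\geq1$ and $y\in\R$ put
$$D_H(\x,y):=\min\big\{|y-\mathbf u\cdot(1,\x)|:\ \mathbf u\in\Z^{d+1},\ |\mathbf u|_1\leq H\big\}.$$
This function is $1$-Lipschitz in $y$ and is at most $|y|$. As $H\to\infty$ it decreases to $D_\infty(\x,y)$, which equals $\dist(y,\Z/\den(\x))$ if $\x\in\Q^d$ and $0$ otherwise.

At a fixed input, each $\sigma$ acts as a diagonal matrix with entries $0$ and $1$. Since $p_0p_1\cdots p_L\leq2^S$, every $g\in\T(S)$ satisfies
\begin{equation}\label{obstruction}
|g(\x)-y|\geq D_{2^S}(\x,y)\qquad\text{and}\qquad|g(\x)-g(\x')|\leq2^S|\x-\x'|_\infty
\end{equation}
for all $\x,\x',y$. As $g(\mathbf 0)$ is an integer, it follows that for $0<\theta\leq1/2$
\begin{equation}\label{corner}
|g-\theta|\geq\theta/2\quad\text{on the cube }[0,\theta2^{-S-1}]^d.
\end{equation}

Our first theorem removes the scaling factor from an arbitrary ternary network at the price of the error term in \eqref{obstruction}.

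\begin{theorem}\label{pointwise}
Let $G\in\T(L,S)$, let $k\geq0$ and $m\geq2$ be integers, and suppose that $h=2^{-k}G$ satisfies $\|h\|_\infty\leq2^m$. Let $H\geq1$ and $\Delta=k+m\log m+\log H$. Then there is $g\in\T(L+C\Delta,\,C(S+\Delta))$, with $C=C(d)$, such that
$$|g(\x)-h(\x)|\leq D_H(\x,h(\x))+2^{-m}\qquad\text{for all }\x\in[0,1]^d.$$
\end{theorem}

The same statement is false for binary $g$: when $d=1$, the value $g(1)$ is always even. Moreover, the simulation of ternary by binary networks in \cite{B} multiplies the output by $2$ in every layer, and there is now no scaling factor to absorb this. Outside a small set both difficulties can be overcome, at a cost that is linear in $m$.

\begin{theorem}\label{binary}
Let $G,k,m,h$ be as in Theorem \ref{pointwise} and let $\gamma>0$. There are a network $g\in\B(C(L+k+m),\,C(S+k+m))$, with $C=C(d,\gamma)$, and a finite union $E$ of cubes whose side lengths $r_i$ satisfy $\sum_ir_i^\gamma\leq2^{-m}$, such that
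$$|g-h|\leq2^{-m}\ \text{ on }[0,1]^d\setminus E\qquad\text{and}\qquad|g-h|\leq|h|+2^{-m}\ \text{ on }[0,1]^d.$$
\end{theorem}

\begin{remark}
The term $\log H$ in Theorem \ref{pointwise} and the term $m$ in Theorem \ref{binary} are of optimal order, already for $h\equiv1/2$. In the first case $D_H(\x,1/2)=0$ at $\x=(1/(2H),0,\dots,0)$ for integer $H$, so the Lipschitz constant of $g$ is at least $H/2$ and \eqref{obstruction} applies. In the second case, for $m\geq3$, the set $E$ must contain the cube in \eqref{corner}, and we take $\gamma=d$. We do not know whether $m\log m$ can be replaced by $m$ in Theorem \ref{pointwise}. This does not affect the results below.
\end{remark}

\begin{remark}
Any real scaling factor $s\in[-1,1]$ can be treated in the same way. Take $k=S+m$ and an integer $j$ nearest to $2^ks$. Then $\|sG-2^{-k}jG\|_\infty\leq2^{-m}$, and $jG$ is obtained from $G$ by $O(k)$ additions and subtractions. Apply Theorem \ref{binary} with $\gamma=d$. For fixed $q<\infty$ and a fixed bound on $\|sG\|_\infty$, we get an unscaled binary network of size $O(S+\log(1/\varepsilon))$ within $\varepsilon$ of $sG$ in $L^q$.
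\end{remark}

Let $r$ be the largest integer smaller than $\beta$. Denote by $\mathcal C^\beta_d(K)$ the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $K$, and whose derivatives of order $r$ are $(\beta-r)$-H\"older with constant $K$. Up to the value of $K$, this is the ball used in \cite{SH,B}.

\begin{theorem}\label{holder}
There are constants $c,C$, depending only on $\beta,d,K$, such that the following holds for all $S\geq C$.
\begin{enumerate}
\item[(i)] For every $f\in\mathcal C^\beta_d(K)$ there is $g\in\T(S)$ such that, for all $\x\in[0,1]^d$,
$$D_{2^S}(\x,f(\x))\leq|g(\x)-f(\x)|\leq D_{2^{cS}}(\x,f(\x))+CS^{-\beta/d}.$$
\item[(ii)] For $\mathcal F=\B(S)$ or $\mathcal F=\T(S)$, and for all $1\leq q\leq\infty$,
$$c\big(S^{-\beta/d}+2^{-dS/q}\big)\leq\sup_{f\in\mathcal C^\beta_d(K)}\ \min_{g\in\mathcal F}\|f-g\|_q\leq C\big(S^{-\beta/d}+2^{-cS/q}\big).$$
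\end{enumerate}
\end{theorem}

No class of $2^{O(S)}$ functions has a better rate than $S^{-\beta/d}$. So the scaling factor makes no difference to the rate until $q$ is of order $S/\log S$.

\section{Nonparametric regression with unscaled networks}

We observe $n\geq2$ independent pairs $(\X_i,Y_i)$ with
$$Y_i=f_0(\X_i)+\epsilon_i,\qquad f_0\in\mathcal C^\beta_d(K).$$
Here $\X_i$ has law $\mu$ on $[0,1]^d$, called the design, and $\epsilon_i\sim N(0,1)$ is independent of $\X_i$. The prediction error of an estimator $\hat f$ is $R(\hat f,f_0)=\EX(\hat f(\X)-f_0(\X))^2$, where $\X\sim\mu$ is independent of the data. For the uniform design the minimax rate is $n^{-2\beta/(2\beta+d)}$ \cite{St}.

Suppose first that, for some $A,\gamma>0$,
\begin{equation}\label{frostman}
\mu(I)\leq At^\gamma\quad\text{for every cube $I$ of side length $t$.}
\end{equation}
This allows any density in $L^q$ with $q>1$, as well as many singular designs. For a constant $C_0$ let
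$$\mathcal F_n:=\big\{g\in\B\big(C_0\log n,\ C_0n^{d/(2\beta+d)}\big):\ \|g\|_\infty\leq C_0\big\}.$$

\begin{theorem}\label{lse}
Assume \eqref{frostman} and let $C_0$ be sufficiently large in terms of $\beta,d,K,\gamma$. Then the least squares estimator $\hat f_n\in\argmin_{g\in\mathcal F_n}\sum_{i=1}^n(Y_i-g(\X_i))^2$ satisfies
$$R(\hat f_n,f_0)\leq Cn^{-\frac{2\beta}{2\beta+d}},$$
where $C=C(\beta,d,K,\gamma,A,C_0)$. The same holds with $\T$ in place of $\B$.
\end{theorem}

For an arbitrary design, \eqref{obstruction} shows that every estimator with values in the unscaled ternary or binary networks has $R(\hat f,f_0)\geq\rho(\mu,f_0)^2$, where
$$\rho(\mu,f_0)^2:=\sum_{\x\in\Q^d\cap[0,1]^d}\mu(\{\x\})\,\dist\big(f_0(\x),\Z/\den(\x)\big)^2.$$
The next theorem shows that this is the whole cost of dropping the scaling factor.

\begin{theorem}\label{anydesign}
There are estimators $\hat g_n$ and $\tilde g_n$, not depending on $\mu$, with values in the unscaled ternary and binary networks, respectively, and a constant $C=C(\beta,d,K)$, such that for all $f_0\in\mathcal C^\beta_d(K)$
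\begin{align*}
R(\hat g_n,f_0)^{1/2}&\leq\rho(\mu,f_0)+Cn^{-\frac{\beta}{2\beta+d}}&&\text{for every }\mu,\\
R(\tilde g_n,f_0)^{1/2}&\leq Cn^{-\frac{\beta}{2\beta+d}}&&\text{for every $\mu$ with }\mu(\Q^d)=0.
\end{align*}
\end{theorem}

If $\mu$ has an atom at a rational point, then $\rho(\mu,f_0)>0$ for every irrational constant $f_0$. Hence, for each design, unscaled networks either attain the rate $n^{-2\beta/(2\beta+d)}$ on $\mathcal C^\beta_d(K)$ or admit no consistent estimator. The sizes of $\hat g_n$ and $\tilde g_n$ depend on the sample. They cannot be bounded in terms of $n$ alone, as the uniform design on the cube in \eqref{corner} shows.

\section{Proofs}

We describe networks by \textit{programs}. A program has a bounded number of real registers and a fixed sequence of steps, with no branching. Each step performs a bounded number of the operations $+,-,\max,\min$. The bounds depend only on $d$. Absolute values and medians of a bounded number of registers take one step, and multiplication by $2^j$ takes $j$ steps.

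Store a register $t$ in the two neurons $\sigma(t)$ and $\sigma(-t)$. One ternary layer can then copy a register, add or subtract two distinct registers, or take a positive part, and $\max\{s,t\}=s+\sigma(t-s)$. So a program with $T$ steps is a ternary network of width $O(1)$ and depth $O(T)$. If $G\in\T(L,S)$, we can carry $(1,\x)$ through $G$ with $d+1$ extra neurons per layer. Therefore a program with $T\geq1$ steps and inputs $1,\x,G(\x)$ computes an element of $\T(L+CT,C(S+T))$.

\subsection*{Rounding}

\begin{lemma}\label{digits}
Let $0\leq z\leq V$ and $\dist(z,2^{-\nu}V\Z)\geq1$. Put $z_0=z$, $b_0=0$ and
$$e_j=\min\{1,\sigma(2z_{j-1}-V)\},\qquad b_j=|b_{j-1}-e_j|,\qquad z_j=V-|2z_{j-1}-V|.$$
Then $b_1,\dots,b_\nu$ are the first $\nu$ binary digits of $z/V$.
\end{lemma}

\begin{proof}
By induction $z_j=\dist(2^jz,2V\Z)$. Hence $|2z_{j-1}-V|\geq\dist(2^jz,V\Z)\geq1$ for $1\leq j\leq\nu$, and $e_j$ is the indicator of $z_{j-1}>V/2$. Let $\tau$ be the fractional part of $2^{j-1}z/V$. The ratio $z_{j-1}/V$ equals $\tau$ if digit $j-1$ of $z/V$ is $0$, and $1-\tau$ if it is $1$. Digit $j$ is the indicator of $\tau>1/2$, so it equals $e_j$ in the first case and $1-e_j$ in the second.
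\end{proof}

\begin{lemma}\label{round}
For every integer $N\geq1$ there is a program with $O(N)$ steps and inputs $1,2^Ny,v_1,v_2$ whose output $t$ has the following properties whenever $|y|\leq2^N$:
$$|t-y|\leq|y|+2^{-N},\qquad|t-y|\leq\dist(y,v_i\Z)+2^{-N}\ \text{ for each $i$ with }v_i\in[2^{-N},1].$$
\end{lemma}

\begin{proof}
Let $\delta=2^{-N-4}$, let $v=v_i$, and suppose that $v\in[2^{-N},1]$. The three numbers
$$y_l=y+(2^{2N+1}+\tfrac12)v+2l\delta,\qquad l=-1,0,1,$$
lie in $[0,2^{2N+2}v]$. Since $v\geq16\delta$, their pairwise differences are at distance at least $2\delta$ from $v\Z$. So $\dist(y_l,v\Z)\geq\delta$ for at least two values of $l$, which we call good.

The numbers $z=y_l/\delta$ and $V=2^{2N+2}v/\delta$ are computed from the inputs in $O(N)$ steps. Run the recursion of Lemma \ref{digits} with $\nu=2N+2$. Alongside it, compute $s_0=0$ and $s_j=2s_{j-1}+\min\{b_j,v\}$. If $l$ is good, then $\min\{b_j,v\}=b_jv$ and $s_\nu=v\lfloor y_l/v\rfloor$. Thus $s_\nu-2^{2N+1}v$ is a multiple of $v$ nearest to $y+2l\delta$. The median $t_i$ of the three results therefore satisfies
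\begin{equation}\label{candidate}
|t_i-y|\leq\dist(y,v_i\Z)+4\delta.
\end{equation}
If $v_i\notin[2^{-N},1]$, the same steps produce some real number $t_i$.

It remains to choose continuously among $0,t_1,t_2$. With $B=2^{2N+5}$ define
$$s*s':=\med\{s,\ s',\ s+B(2y-s-s')\},$$
which takes $O(N)$ steps. Let $\eta\leq\eta'$ be the distances from $y$ to the two points $s,s'$. If $B|2y-s-s'|\geq|s-s'|$, then $s*s'$ is the point nearer to $y$. Otherwise $y$ lies between $s$ and $s'$, and $B(\eta'-\eta)<\eta'+\eta$. As $s*s'$ also lies between $s$ and $s'$, in both cases
$$|s*s'-y|\leq\frac{B+1}{B-1}\,\eta.$$
Hence $t=(0*t_1)*t_2$ satisfies
$$|t-y|\leq(1+5/B)\min\{|y|,|t_1-y|,|t_2-y|\}.$$
Since $5|y|/B\leq2^{-N-2}$, the lemma follows from \eqref{candidate}.
\end{proof}

\subsection*{Proof of Theorem \ref{pointwise}}

We need a form of Euclid's algorithm that does not branch.

\begin{lemma}\label{euclid}
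Let $j\geq0$ and $T_j=(j+1)2^j$. There is a program $\mathsf E_j$ with $O(T_j)$ steps that maps every pair $a\geq b\geq0$ to a pair $a'\geq b'\geq0$ with
$$a'\leq a,\qquad b'\leq\min\{b,\,2^{-2^j}a\}.$$
Moreover, each of $a,b$ is an integer combination of $a',b'$ whose coefficients have $\ell^1$ norm at most $8^{T_j}$.
\end{lemma}

\begin{proof}
Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For $N\geq1$, the program $\mathsf R_N$ performs
$$a\leftarrow\min\{a,|a-F_ib|\}\qquad\text{for }i=2N+1,2N,\dots,1,$$
and then sorts the pair. It has $O(N)$ steps, because the pair $(F_ib,F_{i+1}b)$ moves up one index by an addition and down one index by a subtraction. Neither the larger nor the smaller entry of the pair $(a,b)$ increases. Before sorting, $a$ has been replaced by $\pm a+ub$ for an integer $u$ with $1+|u|\leq F_{2N+3}\leq8^N$.

If $a\leq F_ib$ before step $i$, then $a\leq F_ib/2$ after it, and $F_i/2\leq F_{i-1}$ for $i\geq2$. Since $F_{2N+1}\geq2^N$, we conclude that
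\begin{equation}\label{division}
\text{if $a\leq2^Nb$, then $\mathsf R_N$ returns a pair $(b,b')$ with $b'\leq b/2$.}
\end{equation}

Let $\mathsf E_0=\mathsf R_1$, and let $\mathsf E_{j+1}$ run $\mathsf E_j$, then $\mathsf R_{2^{j+1}}$, then $\mathsf E_j$. The indices $N$ of the programs $\mathsf R_N$ in $\mathsf E_j$ add up to $T_j$. This gives the number of steps and the bound on the coefficients.

We prove $b'\leq2^{-2^j}a$ by induction. For $j=0$, either $b<a/2$ already or \eqref{division} applies. In $\mathsf E_{j+1}$, the first part returns $(a_1,b_1)$ with $b_1\leq2^{-2^j}a$. If $b_1\leq2^{-2^{j+1}}a$, we are done. Otherwise $a_1\leq a\leq2^{2^{j+1}}b_1$, so by \eqref{division} the second part returns a pair with larger entry $b_1$. The third part then gives $b'\leq2^{-2^j}b_1\leq2^{-2^{j+1}}a$.
\end{proof}

Choose $j$ with $m\leq2^j<2m$. Put $a_0=1$, and for $i=1,\dots,d$ let $(a_i,b_i)$ be the result of applying $\mathsf E_j$ to the sorted pair $\{a_{i-1},x_i\}$. Then
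$$v_1:=a_d\in[0,1],\qquad v_2:=\max_ib_i\in[0,2^{-m}].$$
Each of $1,x_1,\dots,x_d$ is an integer combination of $v_1,b_1,\dots,b_d$ whose coefficients have $\ell^1$ norm at most $\Lambda:=8^{dT_j}$. Let
$$N=k+m+1+\lceil\log(H\Lambda)\rceil=O(\Delta),$$
and let $g(\x)$ be the output of Lemma \ref{round} for $y=h(\x)$. Its input $2^Ny=2^{N-k}G(\x)$ is obtained by doubling. The whole program has $O(\Delta)$ steps.

If $v_2\geq2^{-N}$, then $|g(\x)-y|\leq v_2/2+2^{-N}\leq2^{-m}$.

Suppose that $v_2<2^{-N}$. From $1\leq\Lambda\max\{v_1,v_2\}$ we get $v_1\geq1/\Lambda\geq2^{-N}$. Also, every number $\mathbf u\cdot(1,\x)$ with $\mathbf u\in\Z^{d+1}$ and $|\mathbf u|_1\leq H$ is within $H\Lambda v_2\leq2^{-m-1}$ of $v_1\Z$. Therefore
$$|g(\x)-y|\leq\dist(y,v_1\Z)+2^{-N}\leq D_H(\x,y)+2^{-m},$$
as required.\qed

\subsection*{Proof of Theorem \ref{binary}}

Outside a small set, a small positive number can be produced in linear time.

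\begin{lemma}\label{small}
There is an integer $\lambda=\lambda(d,\gamma)\geq1$ with the following property. For every integer $m\geq1$, a program with $O(\lambda m)$ steps computes from $(1,\x)$ a number $v(\x)\in[2^{-4\lambda m},1]$, and the set $\{v>2^{-m}\}$ is covered by finitely many cubes with side lengths $r_i$ such that $\sum_ir_i^\gamma\leq2^{-m}$.
\end{lemma}

\begin{proof}
For $x\in[0,1]$ start from $(a_0,b_0)=(1,x)$ and iterate $\nu=4\lambda m$ times
$$s_j=a_j-|a_j-2b_j|,\qquad a_{j+1}=\max\{s_j,a_j-s_j\},\qquad b_{j+1}=\min\{s_j,a_j-s_j\}.$$
The ratios $t_j=b_j/a_j\in[0,1]$ satisfy $t_{j+1}=\Phi(t_j)$, where $\Phi$ is the tent map $t\mapsto1-|1-2t|$ followed by the Farey map $s\mapsto\min\{s,1-s\}/\max\{s,1-s\}$. On each of the intervals $[0,\frac14]$, $(\frac14,\frac12]$, $(\frac12,\frac34]$, $(\frac34,1]$, the map $\Phi$ expands distances by a factor of at least $2$. Call the sequence of intervals containing $t_0,\dots,t_{\nu-1}$ the itinerary of $x$. Points with the same itinerary are within $2^{-\nu}$ of each other.

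Since $a_{j+1}+b_{j+1}=a_j$, we have $a_\nu=\prod_{j=1}^\nu(1+t_j)^{-1}\in[2^{-\nu},1]$. If $a_\nu>2^{-m}$, then fewer than $4m$ of $t_1,\dots,t_\nu$ exceed $1/4$, because $(4/5)^4<1/2$. So the itinerary differs from $[0,\frac14]$ in at most $4m$ places. The number of such itineraries is at most $\binom{\nu}{4m}4^{4m}\leq(4e\lambda)^{4m}$.

Apply this to each coordinate of $\x$ and let $v(\x)$ be the least of the $d$ values $a_\nu$. The set $\{v>2^{-m}\}$ is covered by at most $(4e\lambda)^{4md}$ cubes of side $2^{-4\lambda m}$. It suffices to choose $\lambda$ with $(4e\lambda)^d2^{-\gamma\lambda}\leq1/2$.
\end{proof}

The next lemma is the simulation from \cite{B}, written without scaling.

\begin{lemma}\label{signs}
If $g$ is a ternary network of depth exactly $L$ and size $S$, then $2^{L+2}g\in\B(L+1,CS)$, where $C=C(d)$.
\end{lemma}

\begin{proof}
The forms $\psi_0=1+\sum_jx_j$ and $\psi_i=\psi_0-2x_i$, $i=1,\dots,d$, have coefficients $\pm1$ and are nonnegative on the cube. Also $2=(2-d)\psi_0+\sum_{i\geq1}\psi_i$ and $2x_i=\psi_0-\psi_i$. From $2j$ copies of a neuron, the weights $\pm1$ produce any even coefficient in $[-2j,2j]$. So a first layer with $4d+4$ copies of each $\psi_i$ lets us form $4W_0(1,\x)$. From there on, keep two copies of every hidden neuron of $g$, and replace the weights $1,0,-1$ by the pairs $(1,1),(1,-1),(-1,-1)$. Each of $W_1,\dots,W_L$ contributes a further factor $2$.
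\end{proof}

To offset the factor $2^{L+2}$, the ternary network must divide by more than $2$ per layer. We arrange this by trading depth for width, using an integer form of the theorem of Wang and Sun \cite{WS}; see also \cite{KMPS}.

\begin{lemma}\label{flat}
For every $w$ there is $\ell(w)$ such that every map on $\R^w$ composed of integer matrices and $\sigma$ can be written with ternary matrices and exactly $\ell(w)$ hidden layers.
\end{lemma}

\begin{proof}
Each coordinate of the map has the form $P-Q$, where $P$ and $Q$ are maxima of finitely many integer linear forms. Indeed, such differences are closed under addition and negation, and $\sigma(P-Q)=\max\{P,Q\}-Q$.

Consider linear forms $\psi_i$, $i\in I$, with $|I|\geq w+2$. By Radon's theorem, $I$ splits into nonempty parts $I_1,I_2$ whose coefficient vectors have intersecting convex hulls. So at each point some $i_0\in I_2$ satisfies $\psi_{i_0}\leq\max_{i\in I_1}\psi_i$. Pairing the subsets of $I_2$ that differ only in $i_0$ gives
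$$\sum_{J\subset I_2}(-1)^{|J|}\max_{i\in I_1\cup J}\psi_i=0.$$
This expresses $\max_{i\in I}\psi_i$ as an integer combination of maxima of fewer forms. By induction, each coordinate is an integer combination of maxima of at most $w+1$ integer forms. It is thus computed with integer weights in a depth depending only on $w$. Finally, insert a first layer $\z\mapsto(\sigma(\z),\sigma(-\z))$, and take enough copies of every hidden neuron to make all weights ternary.
\end{proof}

We now prove the theorem. Let $T$ be a positive integer to be chosen, and put
$$m'=m+T,\qquad N=k+T+4\lambda m',\qquad y=2^{-T}h(\x).$$
Take $v(\x)$ from Lemma \ref{small} with $m'$ in place of $m$, and let $E$ be the union of the covering cubes. Apply Lemma \ref{round} with $v_1=v_2=v(\x)$ and $2^Ny=2^{4\lambda m'}G(\x)$. Its output $g'(\x)$ satisfies
\begin{equation}\label{prescaled}
|g'-2^{-T}h|\leq2^{-m'}\ \text{ outside }E,\qquad|g'-2^{-T}h|\leq2^{-T}|h|+2^{-m'}\ \text{ everywhere}.
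\end{equation}

The network $g'$ begins with at most $L+1$ layers that compute $(1,\x,G(\x))$. They are followed by at most $C_1(k+m+T)$ layers of width $w$, where the integers $C_1$ and $w$ depend only on $d$ and $\gamma$. Put $\ell=\ell(w)+1$ and cut the latter layers into blocks of $2C_1\ell$ layers, the last block possibly being shorter. By Lemma \ref{flat}, each block can be replaced by $\ell$ ternary layers. Only finitely many different blocks are possible, so the new widths are bounded in terms of $d$ and $\gamma$. The depth of $g'$ is now at most
$$L+1+\ell+(k+m+T)/2.$$
For $T=2L+2\ell+k+m+6$ this equals $T-2$. After adding identity layers, $g'$ has depth exactly $T-2$ and size $O(S+T)=O(S+k+m)$; here we may assume $L\leq S$. By Lemma \ref{signs}, $g=2^Tg'$ is a binary network of the required depth and size. The error bounds follow from \eqref{prescaled}.\qed

\subsection*{Proof of Theorem \ref{holder}}

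We first construct a scaled approximation with no logarithmic loss in size. As in the entropy bound of Kolmogorov and Tikhomirov \cite{KT}, only bounded integer corrections to Taylor polynomials are stored.

\begin{lemma}\label{scaled}
For every $M\geq2$ there is an integer $0\leq k\leq C\log M$ such that every $f\in\mathcal C^\beta_d(K)$ satisfies $\|f-2^{-k}G\|_\infty\leq CM^{-\beta/d}$ for some $G\in\T(C\log M,CM)$. Here $C=C(\beta,d,K)$.
\end{lemma}

\begin{proof}
Put $J=\lceil(\log M)/d\rceil$, $\nu=\lceil\beta\rceil J$, $k=r\nu+\lceil\beta J\rceil$ and $\varepsilon_j=2^{-\lceil\beta j\rceil}$.

Let $I\subset[0,1)^d$ be a half-open dyadic cube with side $2^{-j}$, lower corner $\z_I$ and parent $I'$. Let $\xi_I(\z)=2^j(\z-\z_I)$, and let $Q_I$ be the Taylor polynomial of $f$ of degree $r$ at $\z_I$. Define recursively, with $P_{I'}=0$ when $j=0$,
$$P_I=P_{I'}+\varepsilon_j\sum_{|\alpha|\leq r}c_{I,\alpha}\,\xi_I^\alpha,$$
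where $c_{I,\alpha}$ is an integer nearest to the coefficient of $\xi_I^\alpha$ in $(Q_I-P_{I'})/\varepsilon_j$. On $I$ we have $|P_I-Q_I|\leq C\varepsilon_j$, and hence $|P_I-f|\leq C\varepsilon_j$. The same bound for $I'$ gives $|Q_I-P_{I'}|\leq C\varepsilon_j$ on $I$. All norms on the polynomials of degree at most $r$ are equivalent, so $|c_{I,\alpha}|\leq C$.

Suppose that we are given the $d\nu$ binary digits of a point $\z\in2^{-\nu}\{0,\dots,2^\nu-1\}^d$. Let $I_j$ be the dyadic cube of side $2^{-j}$ containing $\z$. We compute
\begin{equation}\label{sum}
2^kP_{I_J}(\z)=\sum_{j=0}^J\sum_{|\alpha|\leq r}c_{I_j,\alpha}\,\omega_{j,\alpha},\qquad\omega_{j,\alpha}:=2^k\varepsilon_j\,\xi_{I_j}(\z)^\alpha\in[0,2^k].
\end{equation}
The number $\omega_{j,\alpha}$ is the integer $2^{k-|\alpha|\nu}\varepsilon_j$ times $|\alpha|$ integers below $2^\nu$, whose digits are digits of $\z$ or zeros. The product of $t\in[0,2^k]$ and a bit $b$ is $\min\{t,2^kb\}$. So we first multiply all digits by $2^k$, and then obtain all $\omega_{j,\alpha}$ in parallel by Horner's rule. This takes depth $O(J)$ and width $O(J)$.

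Each $c_{I_j,\alpha}$ is a signed sum of $O(1)$ Boolean functions of $jd$ digits. Let $\varphi$ be one of them, and split its arguments into two nearly equal groups $\mathbf b,\mathbf b'$. For all bit strings $\mathbf s,\mathbf s'$ of the corresponding lengths, compute the indicators $e_{\mathbf s}=\sigma(1-|\mathbf b-\mathbf s|_1)$ and $e'_{\mathbf s'}=\sigma(1-|\mathbf b'-\mathbf s'|_1)$. This is a ternary layer applied to $1$, the digits and their complements. Then
$$\varphi(\mathbf b,\mathbf b')=\sum_{\mathbf s'}\sigma\Big(\sum_{\mathbf s}\varphi(\mathbf s,\mathbf s')e_{\mathbf s}+e'_{\mathbf s'}-1\Big).$$
All the Boolean functions together need two layers of width $O(\sum_{j\leq J}2^{jd/2})=O(\sqrt M)$. Their values are multiplied by the numbers $\omega_{j,\alpha}$ as above. Hence \eqref{sum} is computed in depth $O(J)$ and size $O(M+J^3)=O(M)$.

It remains to produce the digits. Let $\delta$ be the largest power of $2$ with $(4d+2)\delta\leq2^{-\nu}$. For $l=0,\dots,2d$ and each coordinate $i$, apply Lemma \ref{digits} with
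$$V=1/\delta,\qquad z=\min\{x_i/\delta+2l,\ V-1\}.$$
Its hypothesis can fail only if $\dist(x_i+2l\delta,2^{-\nu}\Z)<\delta$, and for each $i$ this happens for at most one $l$. So for at least $d+1$ values of $l$ we obtain the digits of a grid point $\z$ with $|\z-\x|_\infty\leq2^{1-\nu}$. For such a point,
$$|P_{I_J}(\z)-f(\x)|\leq C\varepsilon_J+C2^{-\nu\min\{\beta,1\}}\leq CM^{-\beta/d}.$$
Let $G$ be the median of the outputs of the $2d+1$ copies of the network for \eqref{sum}.
\end{proof}

Let $M=\lfloor c_1S\rfloor$ with a small constant $c_1$, and let $h=2^{-k}G$ be given by Lemma \ref{scaled}. Then $\|h\|_\infty\leq C$.

For (i), apply Theorem \ref{pointwise} with $H=2^M$ and with $m=O(\log M)$ so large that $2^m\geq\max\{4,\|h\|_\infty,M^{\beta/d}\}$. The resulting network $g$ has size $O(M)$, which is at most $S$ if $c_1$ is small. Since $D_H$ is $1$-Lipschitz in $y$,
$$|g(\x)-f(\x)|\leq D_H(\x,f(\x))+2\|f-h\|_\infty+2^{-m}.$$
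The lower bound is \eqref{obstruction}.

For the upper bound in (ii), apply Theorem \ref{binary} with $\gamma=d$ and $m=M$. The binary network $g$ again has size $O(M)$. It satisfies $|g-f|\leq CM^{-\beta/d}$ outside a set of measure at most $2^{-M}$, and $|g-f|\leq C$ on that set.

For the lower bound, \eqref{corner} with $f\equiv\theta=\min\{K,1/2\}$ gives the term $2^{-dS/q}$. Next, there are at most $2^S$ sequences of positive integers with sum at most $S$, so
\begin{equation}\label{count}
\card\T(S)\leq6^S.
\end{equation}
For small $\varepsilon$, covering $\mathcal C^\beta_d(K)$ by $L^1$ balls of radius $\varepsilon$ takes at least $2^{c\varepsilon^{-d/\beta}}$ balls \cite{Cl}. Together with \eqref{count}, this gives the term $S^{-\beta/d}$.\qed

\subsection*{Proof of Theorem \ref{lse}}

We use a standard oracle inequality; compare \cite[Lemma 4]{SH}. Let $\mathcal F$ be a finite class, and let $f_0$ and all elements of $\mathcal F$ be bounded in absolute value by $F\geq1$. Then the least squares estimator $\hat f$ over $\mathcal F$ satisfies
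\begin{equation}\label{oracle}
R(\hat f,f_0)\leq4\min_{g\in\mathcal F}R(g,f_0)+\frac{16F^2\ln\card\mathcal F}{n}.
\end{equation}
To see this, put $Z_i(g)=(Y_i-g(\X_i))^2-\epsilon_i^2$ and $t=1/(4F^2)$. Then
$$\EX e^{-tZ_i(g)}=\EX e^{-(t-2t^2)(g-f_0)^2(\X_i)}\leq e^{-tR(g,f_0)/4}.$$
By Jensen's inequality, $\EX\max_g\big(tnR(g,f_0)/4-t\sum_iZ_i(g)\big)\leq\ln\card\mathcal F$. Now \eqref{oracle} follows, because $\hat f$ minimizes $\sum_iZ_i(g)$ and $\EX Z_i(g)=R(g,f_0)$.

Let $M=\lceil n^{d/(2\beta+d)}\rceil$, and let $h$ be the approximation of $f_0$ from Lemma \ref{scaled}. Apply Theorem \ref{binary} with $m=O(\log n)$ such that $2^m\geq\max\{4,n,\|h\|_\infty\}$. For large $C_0$ the resulting network $g$ belongs to $\mathcal F_n$. By \eqref{frostman} we have $\mu(E)\leq A/n$, so
$$R(g,f_0)\leq C\big(M^{-2\beta/d}+n^{-2}+A/n\big).$$
By \eqref{count}, $\ln\card\mathcal F_n\leq CM$, and \eqref{oracle} gives the result. The ternary class also contains $g$ and obeys the same bound on its cardinality.\qed

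\subsection*{Proof of Theorem \ref{anydesign}}

Keep $M=\lceil n^{d/(2\beta+d)}\rceil$, and take $k$ and $C$ from Lemma \ref{scaled}. Put $F=K+C+1$. Let $\hat h$ be the least squares estimator over the functions $2^{-k}G$, $G\in\T(C\log M,CM)$, that are bounded in absolute value by $F$. By \eqref{count} and \eqref{oracle}, for every design,
\begin{equation}\label{pilot}
R(\hat h,f_0)\leq Cn^{-\frac{2\beta}{2\beta+d}}.
\end{equation}

Let $H(\x)$ be the least positive integer $H$ such that
$$D_H(\x,y)\leq D_\infty(\x,y)+1/n\qquad\text{for all }|y|\leq F.$$
It is finite by Dini's theorem. It is measurable, since it suffices to consider rational $y$. Put $\hat H=\max_{i\leq n}H(\X_i)$. The points $\X,\X_1,\dots,\X_n$ are exchangeable, so the event $\Omega=\{H(\X)>\hat H\}$ has probability at most $1/(n+1)$.

Let $\hat g_n$ be the network given by Theorem \ref{pointwise} for $h=\hat h$, $H=\hat H$ and $m=\lceil\log(2nF)\rceil$. Outside $\Omega$ we have $|\hat g_n(\X)-\hat h(\X)|\leq D_\infty(\X,\hat h(\X))+2/n$, and in all cases $|\hat g_n-\hat h|\leq F+1$. Since $D_\infty$ is $1$-Lipschitz in $y$,
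$$|\hat g_n(\X)-f_0(\X)|\leq D_\infty(\X,f_0(\X))+2|\hat h(\X)-f_0(\X)|+\frac2n+(F+1)\mathbf 1_\Omega.$$
The first term on the right has mean square $\rho(\mu,f_0)^2$. Minkowski's inequality and \eqref{pilot} give the bound for $\hat g_n$.

Finally, let $\kappa=2^{\ell(d+1)+2}$, where $\ell(\cdot)$ is the function from Lemma \ref{flat}. By Lemmas \ref{flat} and \ref{signs}, $\kappa g$ is a binary network whenever $g$ is a ternary network. Apply Theorem \ref{pointwise} to $\hat h/\kappa$ with the same $\hat H$ and $m$, and let $\tilde g_n$ be $\kappa$ times the result. If $\mu(\Q^d)=0$, then $D_\infty(\X,\cdot)=0$ almost surely, and so
$$|\tilde g_n(\X)-\hat h(\X)|\leq\kappa\big(2/n+(F+1)\mathbf 1_\Omega\big).$$
The bound for $\tilde g_n$ now follows from \eqref{pilot}.\qed

\end{document}
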